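\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\empRisk}{\widehat{R}_S}
\newcommand{\dfn}{\mathrel{:}=}

\title{\LARGE \bf
A Short Proof of the Distributionally Robust\\ PAC-Bayesian Control Bound
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the Wasserstein distributionally robust
PAC-Bayes bound of Herceg and Antunes, which covers unbounded losses with a
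controller-dependent sub-Gaussian proxy. The existing proof imports a
PAC-Bayes-Chernoff theorem, and with it a tail estimate for Cram\'er transforms
and the inversion of a posterior-dependent Legendre transform. We avoid both by
dividing the generalization gap of each controller by its own proxy. One Gaussian
integral and one application each of the Markov, Jensen and Cauchy--Schwarz
inequalities then bound the nominal risk, and a coupling accounts for the
distribution shift. The assumptions are unchanged, and the term $\log(n/\delta)$
improves to $\log(\sqrt{n}/\delta)$.
\end{abstract}

\section{INTRODUCTION}
A controller learned from data can perform worse in operation than in training
for two reasons: the training sample is finite, and the disturbances met in
operation may follow a different law. A useful performance certificate has to
cover both effects.

PAC-Bayesian theory~\cite{McAllester,Catoni} deals with the first effect through
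bounds that hold for all distributions over a hypothesis class at once. It was
applied to controller synthesis in~\cite{Majumdar}, and recent work treats
quadratic control costs~\cite{Luo,HercegQuadratic}. Distributionally robust (DR)
optimization deals with the second by guarding against all laws in a
neighborhood of the nominal one, such as a Wasserstein ball~\cite{EsfahaniKuhn}.

Herceg and Antunes~\cite{HA} join the two approaches. In their main theorem, both
the Lipschitz constant and the sub-Gaussian proxy of the loss vary with the
controller, and only their posterior averages enter the bound. The probabilistic
work in their proof is done by a result of Casado, Ortega, P\'erez and
Masegosa~\cite{Casado}, which is derived from a general theory of Cram\'er
transforms. To our knowledge, this is the only published proof of the theorem.

When all hypotheses share one proxy, a shorter argument is known. Hellstr\"om and
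Durisi~\cite[Thm.~1]{HD}, \cite{HDcorr} change measure in an exponential moment
of the \emph{squared} gap, which they bound
using~\cite[Thm.~2.6(IV)]{Wainwright}. The Gaussian integration behind that bound
is an instance of the method of mixtures~\cite{delaPena}, which is also applied
to PAC-Bayes bounds in~\cite{KS,Chugg}. The authors in~\cite[Thm.~3]{KS} allow
hypothesis-dependent variances, but their bounds contain either a second variance
term or a scale parameter and an extra logarithm of the variance.

In this work, we show that the argument of Hellstr\"om and Durisi can be adapted
to prove the theorem of~\cite{HA} in full. The tools are classical. What we add
is the observation that one should standardize the gap controller by controller
and bound its posterior \emph{second moment}. The averaged variance proxy then
comes from the Cauchy--Schwarz inequality.

\textbf{Contributions:}
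First, we prove~\cite[Thm.~2]{HA} from the definitions, with no appeal to a
PAC-Bayes, concentration or duality theorem and with no parameter to optimize.
Second, the same proof replaces $\log n$ by $\frac12\log n$ in the complexity
term.

Section~\ref{sec:formulation} fixes the setting and recalls the theorem.
Section~\ref{sec:proof} contains the proof and compares it with the earlier
arguments. Section~\ref{sec:sls} records the consequence for linear systems.

\textbf{Notation:}
We write $\R_+$ for $[0,\infty)$ and $x_+$ for $\max\{x,0\}$. The Euclidean norm
is $\|\cdot\|$ and the induced matrix norm is $\|\cdot\|_{\mathrm{op}}$. For a
function $f$ of the controller, $\E_Q[f]$ abbreviates $\E_{K\sim Q}[f(K)]$, while
$\E_S$ averages over the training sample. Expectations of nonnegative functions
may be infinite, and $0\cdot\infty=0$.

\section{Problem formulation}
\label{sec:formulation}
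This section collects the definitions used in~\cite{HA} and the statement to be
proved.

\subsection{Controllers and Risks}
Let $\K$ be a measurable space of controllers, let $\Z\subseteq\R^d$ be the data
space, and let $\ell:\K\times\Z\to\R_+$ be a measurable rollout loss. The sample
$S=(Z_1,\dots,Z_n)$ consists of $n\ge2$ independent draws from a law $\D$ on
$\Z$. The population and empirical risks of $K\in\K$ are
\[
R(K)\dfn\E_{Z\sim\D}[\ell(K,Z)],\quad
\empRisk(K)\dfn\frac1n\sum_{i=1}^n\ell(K,Z_i).
\]

\subsection{Probability}
\begin{definition}[Sub-Gaussian r.v.]
For $\sigma\ge0$, a centered random variable $\xi$ is $\sigma$-sub-Gaussian if
\begin{equation}
\E[e^{\lambda\xi}]\le e^{\lambda^2\sigma^2/2}
\quad\text{for all }\lambda\in\R.
\label{eq:subg}
\end{equation}
$\hfill\square$
\end{definition}
A standard normal variable satisfies~\eqref{eq:subg} with equality for
$\sigma=1$. If $\sigma=0$, then $\xi=0$ almost surely, because
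$\E[e^\xi-1-\xi]\le0$ and the integrand is positive unless $\xi=0$.

\begin{definition}[KL divergence]
For probability measures $Q\ll P$ with density $q=dQ/dP$, we set
$\KL(Q\|P)\dfn\E_Q[\log q]\in[0,\infty]$. $\hfill\square$
\end{definition}
Since $q\log q\ge-1/e$, the divergence is finite exactly when $\log q$ is
$Q$-integrable.

\subsection{Distributional Robustness}
As in~\cite{HA}, laws on $\Z$ are taken to have a finite first moment.
\begin{definition}[1-Wasserstein distance]
The distance $W_1(\D,\D')$ is the infimum of $\E\|Z-Z'\|$ over all couplings
$(Z,Z')$ with $Z\sim\D$ and $Z'\sim\D'$. $\hfill\square$
\end{definition}
The robust population risk at radius $\rho\ge0$ is
\[
R_\rho(K)\dfn\sup_{\D':\,W_1(\D,\D')\le\rho}\E_{Z'\sim\D'}[\ell(K,Z')].
\]

\subsection{Problem statement}
\begin{assumption}[Loss]
\label{ass:loss}
For each $K\in\K$, there are $L(K),\sigma(K)\in\R_+$ such that
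$z\mapsto\ell(K,z)$ is $L(K)$-Lipschitz and $R(K)-\ell(K,Z)$ is
$\sigma(K)$-sub-Gaussian for $Z\sim\D$. $\hfill\square$
\end{assumption}
The functions $L$, $\sigma$ and $R_\rho$ are understood to be measurable, as the
following statement presupposes.

\begin{theorem}[Thm.~2 from~\cite{HA}]
\label{thm:HA}
Let Assumption~\ref{ass:loss} hold, let $P$ be a data-independent prior on $\K$,
and let $\rho\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$
over $S$, every posterior $Q\ll P$ satisfies
\begin{multline}
\E_Q[R_\rho]\le\E_Q[\empRisk+\rho L]\\
+\sqrt{\frac{2\,\E_Q[\sigma^2]\bigl(\KL(Q\|P)+\log(n/\delta)\bigr)}{n-1}}.
\label{eq:HA}
\end{multline}
$\hfill\square$
\end{theorem}
Our aim is to derive this theorem directly from the definitions above.

\section{Distributionally robust PAC-Bayes}
\label{sec:proof}
We prove a slightly stronger bound, which implies Theorem~\ref{thm:HA} because
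$\sqrt n\le n$.

\subsection{Proof via the Standardized Gap}
\begin{theorem}[Sharpened DR-PAC-Bayes]
\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:HA}, with probability at least
$1-\delta$ over $S$, every posterior $Q\ll P$ satisfies
\begin{multline}
\E_Q[R_\rho]\le\E_Q[\empRisk+\rho L]\\
+\sqrt{\frac{2\,\E_Q[\sigma^2]\bigl(\KL(Q\|P)+\log(\sqrt n/\delta)\bigr)}{n-1}}.
\label{eq:main}
\end{multline}
\end{theorem}
\begin{proof}
We measure the gap of each controller in units of its own proxy, bound the mean
square of the result under all posteriors, and restore the units at the end. Set
\[
X(K)\dfn\frac{R(K)-\empRisk(K)}{\sigma(K)},\qquad F\dfn e^{(n-1)X^2/2},
\]
with $0/0\dfn0$ and $a/0\dfn\infty$ for $a\ne0$.

\emph{Step 1: one good event.}
Fix $K$. For all $\lambda\in\R$,
\begin{equation}
\E_S[e^{\lambda X}]\le\bigl(e^{\lambda^2/(2n^2)}\bigr)^n=e^{\lambda^2/(2n)}.
\label{eq:mgf}
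\end{equation}
If $\sigma(K)>0$, this follows from independence and~\eqref{eq:subg} evaluated at
$\lambda/(n\sigma(K))$. If $\sigma(K)=0$, it holds because $X=0$ almost surely.
Let $G$ be a standard normal variable independent of $S$. By Tonelli's theorem
and~\eqref{eq:mgf},
\begin{align}
\E_S[F]&=\E_G\E_S\bigl[e^{\sqrt{n-1}\,GX}\bigr]
\le\E_G\bigl[e^{(n-1)G^2/(2n)}\bigr]\notag\\
&=\frac1{\sqrt{2\pi}}\int_\R e^{-g^2/(2n)}\,dg=\sqrt n.
\label{eq:gauss}
\end{align}
Since $P$ does not depend on $S$, we get $\E_S\E_P[F]\le\sqrt n$. By Markov's
inequality, with probability at least $1-\delta$,
\begin{equation}
\E_P[F]\le\sqrt n/\delta.
\label{eq:event}
\end{equation}
From now on, fix a sample satisfying~\eqref{eq:event}, and take any $Q\ll P$,
with density $q$. By~\eqref{eq:event}, $X$ is finite $P$-almost surely, hence
also $Q$-almost surely.

\emph{Step 2: change of measure.}
If $\KL(Q\|P)<\infty$, Jensen's inequality gives
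\begin{align*}
\tfrac{n-1}{2}\,\E_Q[X^2]-\KL(Q\|P)&=\E_Q[\log(F/q)]\\
&\le\log\E_Q[F/q]\\
&\le\log\E_P[F].
\end{align*}
Together with~\eqref{eq:event}, this yields
\begin{equation}
\E_Q[X^2]\le\frac{2\bigl(\KL(Q\|P)+\log(\sqrt n/\delta)\bigr)}{n-1},
\label{eq:second}
\end{equation}
which is trivially true when $\KL(Q\|P)=\infty$.

\emph{Step 3: back to the robust risk.}
For any coupling $(Z,Z')$ of $\D$ and $\D'$, the Lipschitz property gives
\[
\E[\ell(K,Z')]\le R(K)+L(K)\,\E\|Z-Z'\|.
\]
Taking the infimum over couplings and then the supremum over $\D'$ shows that
$R_\rho\le R+\rho L$. Hence, wherever $X$ is finite,
\[
R_\rho\le\empRisk+\rho L+\sigma|X|.
\]
All terms are nonnegative, so we may integrate against $Q$. By the
Cauchy--Schwarz inequality,
\[
\E_Q[R_\rho]\le\E_Q[\empRisk+\rho L]+\sqrt{\E_Q[\sigma^2]\,\E_Q[X^2]},
\]
and~\eqref{eq:second} turns this into~\eqref{eq:main}.
\end{proof}
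The case $\rho=0$ also proves and sharpens the nominal bound~\cite[Thm.~1]{HA},
which that paper quotes from~\cite{Casado}.

\subsection{Relation to Earlier Arguments}
\begin{remark}[What is removed]
With its citation unfolded, the proof in~\cite{HA} passes through the following
stages.
\begin{enumerate}
\item The Cram\'er transform of each loss is evaluated at the gap, and the tail
of the resulting variable is compared with an exponential
law~\cite[Lem.~6]{Casado}. This comparison is used to bound an exponential
moment.
\item A second transform is built from the posterior average of the cumulant
generating functions. A formula for its generalized inverse leads to an oracle
bound containing an infimum over a free parameter~\cite[Thm.~7]{Casado}.
\item The sub-Gaussian bounds are inserted and the parameter is
optimized~\cite[Thm.~11, Cor.~13]{Casado}.
\end{enumerate}
The integral~\eqref{eq:gauss} replaces the first stage, and the Cauchy--Schwarz
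inequality replaces the transform, its inversion and the optimization. Markov's
inequality and the change of measure, which is the elementary half of the
Donsker--Varadhan formula, remain as in any standard PAC-Bayes proof. The
coupling in Step~3 is the elementary half of the Kantorovich--Rubinstein duality
cited in~\cite{HA}. The theory in~\cite{Casado} also covers general cumulant
generating functions, but Theorem~\ref{thm:HA} does not need this generality.
\end{remark}

\begin{remark}[What is borrowed]
For constant $\sigma$, the bound~\eqref{eq:gauss}, its use in a change of measure
and the constants $n-1$ and $\sqrt n$ are all in~\cite{HD,HDcorr}. The PAC-Bayes
bound stated there does not give Theorem~\ref{thm:HA} by substitution. Applied to
$\ell$, it involves $\sup_K\sigma(K)$, which may be infinite. Applied to
$\ell/\sigma$, it controls $|\E_Q[X]|$, whereas the theorem concerns
$\E_Q[\sigma X]$. Keeping the second moment in~\eqref{eq:second} is what allows
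the weight $\sigma$ to be put back.
\end{remark}

\begin{remark}[One-sided tails]
Assumption~\ref{ass:loss} is two-sided, as in~\cite{HA}, while the argument
of~\cite{Casado} needs~\eqref{eq:subg} only for $\lambda\ge0$.
Theorem~\ref{thm:main} remains true under this weaker condition. Indeed,
$\cosh(u_+)\le e^u-u$ for all real $u$, since $\sinh u\ge u$ for $u\ge0$ and
$e^u\ge1+u$ for $u<0$. Taking $u=\sqrt{n-1}\,|G|X$, for which $\E_S[u]=0$, we get
\begin{align*}
\E_S\bigl[e^{(n-1)X_+^2/2}\bigr]&=\E_G\E_S[\cosh(u_+)]\\
&\le\E_G\E_S[e^u]\le\sqrt n.
\end{align*}
This replaces~\eqref{eq:gauss}, and the rest of the proof applies with $X_+$ in
place of $X$.
\end{remark}

\section{System Level Synthesis and Posterior Optimization}
\label{sec:sls}
Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$ over a finite horizon, and let $\bw$
stack the initial state and the disturbances. In the System Level Synthesis
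formulation of~\cite{HA}, causal linear controllers are indexed by a vector
$\theta$. The loss is $\ell(\theta,\bw)=\|M(\theta)\bw\|$, where the weighted
closed-loop map $M(\theta)$ is affine in $\theta$. By~\cite[Props.~1--3]{HA},
which we use only for this illustration, Assumption~\ref{ass:loss} holds with
$L(\theta)=\|M(\theta)\|_{\mathrm{op}}$ and
\[
\sigma(\theta)=
\begin{cases}
\|M(\theta)\Sigma_w^{1/2}\|_{\mathrm{op}}
  &\text{if }\bw\sim\mathcal N(\mu_w,\Sigma_w),\\[2pt]
\frac r2\|M(\theta)\|_{\mathrm{op}}
  &\text{if }\|\bw\|\le r\text{ almost surely}.
\end{cases}
\]
The event~\eqref{eq:event} does not involve $Q$, so the right-hand side
of~\eqref{eq:main} may be minimized over posteriors after the data are seen. This
is the design problem of~\cite{HA} with one constant reduced. For example, with
$n=100$, $\delta=0.05$ and $\KL(Q\|P)=10$, the complexity term
in~\eqref{eq:HA} is multiplied by
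\[
\sqrt{\frac{10+\log200}{10+\log2000}}\approx0.93.
\]

\section{Conclusion and Future Work}
We derived the distributionally robust PAC-Bayes bound of Herceg and Antunes from
a single estimate on the posterior second moment of the standardized gap. The
argument needs no Cram\'er or Legendre transform and gives a slightly smaller
certificate under the same assumptions. We have not shown that the term
$\log\sqrt n$ is optimal, and whether it can be lowered with the same leading
constant is a question for further study.

\begin{thebibliography}{99}

\bibitem{McAllester}
D.~A. McAllester, ``PAC-Bayesian model averaging,'' in \emph{Proc. Conf.
Computational Learning Theory}, 1999.

\bibitem{Catoni}
O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of
Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem{Majumdar}
A.~Majumdar and M.~Goldstein, ``PAC-Bayes control: Synthesizing controllers that
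provably generalize to novel environments,'' in \emph{Proc. Conf. Robot
Learning}, 2018.

\bibitem{Luo}
Y.~Luo, Y.~Pu, J.~H. Manton, and J.~Zhu, ``A PAC-Bayes approach for controlling
unknown linear discrete-time systems,'' arXiv:2605.10493, 2026.

\bibitem{HercegQuadratic}
D.~Herceg, ``PAC-Bayesian certificates for quadratic closed-loop control,''
arXiv:2606.28281, 2026.

\bibitem{EsfahaniKuhn}
P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven distributionally robust
optimization using the Wasserstein metric: Performance guarantees and tractable
reformulations,'' \emph{Math. Program.}, vol.~171, pp.~115--166, 2018.

\bibitem{HA}
D.~Herceg and D.~Antunes, ``Distributionally robust PAC-Bayesian control,''
arXiv:2604.10588, 2026.

\bibitem{Casado}
I.~Casado, L.~A. Ortega, A.~P\'erez, and A.~R. Masegosa, ``PAC-Bayes-Chernoff
bounds for unbounded losses,'' in \emph{Advances in Neural Information Processing
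Systems}, 2024, arXiv:2401.01148.

\bibitem{HD}
F.~Hellstr\"om and G.~Durisi, ``Generalization bounds via information density and
conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
Cited in the corrected version, arXiv:2005.08044v6.

\bibitem{HDcorr}
F.~Hellstr\"om and G.~Durisi, ``Corrections to `Generalization bounds via
information density and conditional information density','' \emph{IEEE J. Sel.
Areas Inf. Theory}, 2021.

\bibitem{Wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\bibitem{delaPena}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes:
Limit Theory and Statistical Applications}. Springer, 2009.

\bibitem{KS}
I.~Kuzborskij and C.~Szepesv\'ari, ``Efron-Stein PAC-Bayesian inequalities,''
arXiv:1909.01931, 2019.

\bibitem{Chugg}
B.~Chugg, H.~Wang, and A.~Ramdas, ``A unified recipe for deriving (time-uniform)
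PAC-Bayes bounds,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023,
arXiv:2302.03421.

\end{thebibliography}

\end{document}
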